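# Quantum Attention in the Plane: Optimal Circuits without QRAM or Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Grover-based algorithms for attention make about $\sqrt n$ rounds of coherent lookups into $n$ keys. On a chip with nearest-neighbor gates, one such round takes depth $\sqrt n$, which cancels the speedup. We show that this loss can be avoided. Given arbitrary $Q,K,V\in\mathbb R^{n\times d}$ as classical bits, a nearest-neighbor circuit on a two-dimensional grid of $\widetilde O(nd)$ qubits outputs every entry of softmax attention, with error $\epsilon\|V\|_\infty$, in depth
$$\widetilde O\big(\sqrt{nd}\cdot\min\{\epsilon^{-1},\,d^{1/4}\epsilon^{-1/2}\}\big).$$
The circuit uses no QRAM and no sparsity assumption. For constant $\epsilon$, its depth is unconditionally optimal up to logarithmic factors. If $d$ is also polylogarithmic, the planar gate complexity of attention is $\widetilde\Theta(n^{3/2})$, whereas classical algorithms need $n^{2-o(1)}$ time under the Strong Exponential Time Hypothesis. The dependence on $\epsilon$ is optimal when scores are treated as a black box. The main tool is an exact simulation theorem: $n$ quantum spatial searches can share one chip with polylogarithmic overhead, even if they all converge on the same item.

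## 1 Introduction

Large language models are built on the Transformer [VSP+17], whose most expensive component on long inputs is attention.

**Definition 1.1.** For $Q,K,V\in\mathbb R^{n\times d}$, let $A=\exp(QK^\top)$ entrywise, $D=\mathrm{diag}(A\mathbf 1_n)$ and $P=D^{-1}A$. Then $\mathsf{Att}(Q,K,V):=PV$.

Direct evaluation takes $O(n^2d)$ operations. Under the Strong Exponential Time Hypothesis (SETH), no classical algorithm is truly subquadratic [AS23].

Guo, Song, Yang and Zhang [GSYZ23] used Grover's search [Gro96] to obtain quantum time $\widetilde O(n^{1.5}k^{0.5}d)$. They assume that each row of $QK^\top$ has at most $k$ large entries and that the other entries are close to zero. They also assume quantum random access memory (QRAM), and they name the data access model as a direction for further work. Li [Li26] recently removed both assumptions. His algorithm runs the $n$ searches in parallel and answers each round of lookups with a sorting network, following [BBG+13].

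The sorting network needs long-range gates. On a two-dimensional grid, which is the geometry of superconducting chips and of the surface code, one round of arbitrary lookups costs depth $\sqrt n$ and $n^{3/2}$ gates [BBG+13, JR23]. Then $\sqrt n$ rounds cost $n^2$ gates, and no advantage remains. Data movement is a standard objection to quantum speedups on classical data [Ber09, JR23], so we ask:

> Does the quantum speedup for attention survive when every movement of data is paid for, and how large can it be?

A single search survives on a grid: Aaronson and Ambainis [AA05] find a marked item with $\widetilde O(\sqrt n)$ local moves of one walker. Attention raises two further difficulties.

The first is congestion. There are $n$ walkers and room for only polylogarithmically many copies of the data. Amplitude amplification drives each walker toward its important keys, and many queries may favor the same key, as they do in trained models [XTC+24]. We let the data follow the walkers through a hierarchy of caches that is maintained in superposition. A balancing lemma makes the cache load grow additively with each level, where the obvious scheme loses a constant factor per level.

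The second is accuracy. Standard quantum mean estimation reflects about the whole data set in every iteration, and each such reflection crosses the chip. Our walkers tour the data block by block instead, collecting a phase in each block. The phases add up to the desired sum.

### 1.1 Our Results

Throughout, $d\le\mathrm{poly}(n)$, entries are $O(\log n)$-bit fixed-point numbers with a sign bit, and $V$ is scaled so that $\|V\|_\infty\le1$.

**Definition 1.2 (Planar circuit).** A planar circuit has one qubit at each site of a finite subset of $\mathbb Z^2$. It consists of layers of disjoint gates, each acting on one site or on two adjacent sites. Each input bit starts at one fixed site, all other qubits start in $|0\rangle$, and each output bit is measured at its own fixed site. The *width*, *depth* and *size* are the numbers of sites, layers and gates.

Sparsity enters our results only through the error bound.

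**Definition 1.3.** Let $\mathrm{tail}_k(i)\in[0,1]$ be the sum of all but the $k$ largest entries in row $i$ of $P$. Let $\alpha_k:=\min\{1/\sqrt k,\ \sqrt d/k\}$.

**Theorem 1.4 (Informal version of Theorem 6.3).** For every $k\in[n]$ and every constant $c$, there is an explicit planar circuit with the following properties.

- **Part 1.** It has width $\widetilde O(nd)$ and depth $\widetilde O(\sqrt{nkd})$.
- **Part 2.** On every input, with probability $1-n^{-c}$, it outputs each row $i$ of $\mathsf{Att}(Q,K,V)$ with entrywise error at most $\alpha_k\cdot\mathrm{tail}_k(i)+n^{-c}$.
- **Part 3.** With unrestricted wiring, the same algorithm has size $\widetilde O(n^{1.5}k^{0.5}d)$.

Thus the running time of [GSYZ23] is achievable without QRAM, with a guarantee on every input. Rows that are $k$-sparse are computed to inverse-polynomial accuracy. For a worst-case error $\epsilon\ge1/\mathrm{poly}(n)$, put
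$$k_\epsilon:=\min\{n,\ \epsilon^{-2},\ \sqrt d/\epsilon\}$$
and take $k=\min\{n,\lceil4k_\epsilon\rceil\}$.

**Corollary 1.5.** Attention can be computed with entrywise error $\epsilon$ by a planar circuit of width $\widetilde O(nd)$ and depth $\widetilde O(\sqrt{ndk_\epsilon})$. For polylogarithmic $d$, its size is $\widetilde O(n^{3/2}/\sqrt\epsilon)$.

This size is truly subquadratic whenever $\epsilon\ge n^{-1+\Omega(1)}$. We also prove matching lower bounds.

**Theorem 1.6 (Informal version of Theorems 7.2 and 7.5).** Let $d\ge2$.

- **Part 1.** Every planar circuit for attention with error $1/4$ has depth $\Omega(\sqrt{nd})$ and size $\Omega(n^{3/2}d)$.
- **Part 2.** If the value projection is included and $d\le n$, the optimal size is $\widetilde\Theta((nd)^{3/2})$.
- **Part 3.** On a line of qubits, the size is $\Omega(n^2d)$.
- **Part 4.** With black-box scores and any wiring, error $\epsilon$ requires $\Omega(n^{3/2}k_\epsilon^{1/2})$ score evaluations. Our circuit makes $\widetilde O(n^{3/2}k_\epsilon^{1/2})$.

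None of these bounds uses a complexity conjecture. For constant error and polylogarithmic $d$, attention on a planar quantum chip costs the same as permuting the tokens, up to logarithmic factors. Two is the smallest number of spatial dimensions that allows a subquadratic circuit.

## 2 Related Work

**Attention computation.** Conditional quadratic lower bounds appear in [AS23, HAP+26], and subquadratic algorithms for constant $d$ in [GHS+25, HC26]. Our classical estimator is the Horvitz–Thompson threshold estimator, which underlies priority sampling [DLT07]. Estimators of this kind were applied to attention in [ZSPA26, Li26].

**Quantum algorithms for attention.** The closest works are [GSYZ23] and [Li26]. For fixed dimension and accuracy, Li obtains $\widetilde O(n^{3/2})$ gates with sorting-network wiring. He retrieves $\widetilde O(\epsilon^{-2})$ sampled keys per row, also treats gradients, and leaves matching lower bounds open. Like [GR04, Li26], we shuffle the keys to spread the marked ones over blocks. Song, Xue, Zhang and Zhang [SXZZ26] approximate single rows in a query model, at a cost governed by the statistical dimension of the kernel.

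**Quantum memory and locality.** Benioff [Ben02] observed that Grover's algorithm loses its advantage on a grid, and [AA05] restored it for one search. Lemma 5.2 is a form of their recursion. Beals et al. [BBG+13] run $n$ Grover searches on shared data, with overhead $\widetilde O(\sqrt n)$ on a grid. Replicating congested parts of a data structure is an idea from classical mesh multisearch [ADM+94]. Our size lower bound adapts the VLSI cut arguments of [Tho79, Vui83]. A separate line of work aims to build passive QRAM [JDH26].

**Quantum mean estimation.** With a QRAM, $n$ nonnegative numbers can be summed to relative error $\epsilon$ with $\widetilde O(\sqrt{n/\epsilon})$ queries by treating the largest ones separately [AGN23]. Cornelissen, Hamoudi and Jerbi [CHJ22] estimate vector means with Jordan's gradient algorithm [Jor05]. We use both ideas. Our addition is a schedule that attains their accuracy with local moves.

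**Roadmap.** Section 3 collects tools, and Section 4 analyzes the estimator. Section 5 computes one row with one walker. Section 6 runs all the walkers on one chip and proves the main theorem. Section 7 proves the lower bounds, and Section 8 concludes.

## 3 Preliminary

### 3.1 Notations

The norm $\|\cdot\|_\infty$ is the largest absolute entry, $\mathbf i=\sqrt{-1}$, and $H_2$ is the binary entropy. The notation $\widetilde O$ hides factors polylogarithmic in $n$. We assume that $n$ exceeds a sufficiently large constant.

A circuit on $b$ input bits or qubits, with unrestricted wiring, is *shallow* if it has $\widetilde O(b)$ gates and depth $\widetilde O(1)$. Examples are arithmetic and elementary functions on $O(\log n)$-bit numbers, inner products, fan-out, prefix sums and sorting networks [Bat68]. A shallow classical circuit stays shallow when it is made reversible by keeping its intermediate values.

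**Fact 3.1 (Routing [ACG94, BBG+13]).** Every fixed permutation of the qubits in an $s\times s$ grid can be performed by $O(s)$ layers of adjacent swaps.

Routing before and after each layer, we can run a shallow circuit on $b$ qubits in depth $\widetilde O(\sqrt b)$ inside any square of $\widetilde O(b)$ sites that holds its inputs and ancillas. The other qubits of the square are unaffected.

### 3.2 Quantum Subroutines

**Theorem 3.2 (Amplitude amplification [BHMT02]).** Suppose that a flag qubit of $U|0\rangle$ equals $1$ with probability $q$. Let $\mathsf{Flip}$ negate the states with flag $1$, and let $\mathsf{Ref}=I-2|0\rangle\langle0|$. Then the flag of $U\,\mathsf{Ref}\,U^{-1}\,\mathsf{Flip}\,U|0\rangle$ equals $1$ with probability $9q(1-4q/3)^2$.

**Theorem 3.3 (Probabilities to phases [GAW19]).** Suppose that $U$, controlled on $|u\rangle$, prepares a $b$-qubit state whose flag equals $1$ with probability $p(u)$. Then $|u\rangle\mapsto e^{\mathbf ip(u)}|u\rangle$ can be implemented with error $\delta$, using clean ancillas, $O(\log(1/\delta))$ calls to $U^{\pm1}$, and $\mathrm{poly}(b,\log(1/\delta))$ other gates.

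**Theorem 3.4 (Phase estimation [BHMT02]).** Measuring $J^{-1/2}\sum_{u=0}^{J-1}e^{\mathbf iu\varphi}|u\rangle$ in the Fourier basis gives $\varphi$ modulo $2\pi$ to within $2\pi/J$, with probability at least $8/\pi^2$.

## 4 Sampling and Perturbation Error

In this section we fix one row, with scores $s_1,\dots,s_n$ and values $v_1,\dots,v_n\in[-1,1]^d$. We take $n$ to be a power of $9$. The proofs are in Appendix A.

### 4.1 Sampling Definitions

Let $s^*=\max_js_j$, $e_j=\exp(s_j-s^*)$ and $Z=\sum_je_j\ge1$. The target is $Y=Z^{-1}\sum_je_jv_j$. To treat the numerator and the denominator together, put $\bar v_j=(v_j,1)\in\mathbb R^{d'}$, where $d'=d+1$. We use the following parameters.

- $\gamma$ is the largest power of two not exceeding $n^{-c-3}$.
- $w_j\in[0,1]$ is a multiple of $\gamma$, computed from $s_j-s^*$, with $|w_j-e_j|\le\gamma$.
- $L=\lceil C\log n\rceil$ for a sufficiently large constant $C$.
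- $m$ is the least power of $9$ with $m\ge kL^2$.
- $\theta_{\max}$ is the least power of two with $\theta_{\max}\ge n$, and $R=\theta_{\max}/\gamma$.

A *threshold* is a power of two in $[\gamma,\theta_{\max}]$. For a threshold $\theta$, let
$$\rho_j(\theta)=\min\{1,w_j/\theta\},\qquad\Lambda(\theta)=\sum_j\rho_j(\theta).$$
Note that $R\rho_j(\theta)$ is an integer.

**Definition 4.1 (Active keys).** Suppose that $m\le n$. Give each key an independent uniform offset $\xi_j\in\{0,\dots,R-1\}$. Independently, put the keys in uniformly random order and cut them into $m$ blocks of equal size. For $r\in\{0,\dots,R-1\}$, key $j$ is *$(\theta,r)$-active* if
$$(r+\xi_j)\bmod R<R\rho_j(\theta).$$

Let $N(\theta)$ be the number of $(\theta,0)$-active keys, counting at most $L$ from each block. Let $\theta^*$ be the largest threshold with $N(\theta)\ge3m$, or $\gamma$ if there is none. Key $j$ is *heavy* if $w_j\ge\theta^*$ and *light* otherwise. With $B$ denoting a block, define
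$$S_{\rm heavy}=\sum_{j\text{ heavy}}w_j\bar v_j,\qquad\mu=\sum_{j\text{ light}}\frac{w_j}{\theta^*}\bar v_j,\qquad X_B(r)=\sum_{\substack{j\in B\text{ light}\\(\theta^*,r)\text{-active}}}\bar v_j.$$

Whatever the offsets are, key $j$ is active for exactly a $\rho_j$ fraction of the values $r$. Therefore
$$\sum_jw_j\bar v_j=S_{\rm heavy}+\theta^*\mu,\qquad\mu=\sum_B\mathbb E_r[X_B(r)].\tag{1}$$

### 4.2 Perturbation Tools

**Lemma 4.2.** Suppose that $m\le n$. With probability at least $1-n^{-c-2}$ over the offsets and the order, all of the following hold.

- **Part 1.** For every $r$, every block has at most $L$ keys that are $(\theta^*,r)$-active.
- **Part 2.** $\|\mu\|_\infty\le8m$.
- **Part 3.** $m\theta^*\le Z\cdot\mathrm{tail}_k+n\gamma$.
- **Part 4.** $\|\sum_BX_B(0)-\mu\|_\infty\le\sqrt{mL}$.

**Lemma 4.3.** Suppose that $\widehat S\in\mathbb R^{d'}$ satisfies
$$\Big\|\widehat S-\sum_jw_j\bar v_j\Big\|_\infty\le\frac{\alpha_k}4(Z\cdot\mathrm{tail}_k+n\gamma).$$
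Then $\widehat Y=(\widehat S_1,\dots,\widehat S_d)/\widehat S_{d'}$ satisfies $\|\widehat Y-Y\|_\infty\le\alpha_k\cdot\mathrm{tail}_k+8n\gamma$.

## 5 Quantum Algorithm for One Attention Row

We describe the algorithm for one row in a model that charges for distance. The proofs of Lemmas 5.2 to 5.5 are in Appendix B.

### 5.1 Walker Programs

Let $n=9^H$. A table holds a record $y_a$ of $\widetilde O(d)$ bits at each address $a=(a_H,\dots,a_1)\in\{0,\dots,8\}^H$. An *$h$-block* is a set of $9^h$ addresses that share the digits $a_H,\dots,a_{h+1}$.

**Definition 5.1 (Walker program).** A *walker* consists of an address register and a workspace of $\widetilde O(d)$ qubits. A *walker program* is a fixed sequence of instructions of two kinds.

- A *read* maps $|a,z\rangle$ to $|a,z\oplus y_a\rangle$, where $z$ is a workspace register. It costs $1$.
- A *step of level $h\in\{0,\dots,H\}$* is a shallow unitary on the walker that is block diagonal with respect to $a_H,\dots,a_{h+1}$. It costs $3^h$.

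Each digit is stored in four qubits, and steps preserve the span of the valid addresses. A step of level $h$ moves the walker within its $h$-block, and $3^h$ is the side length of that block when it is drawn as a square. Inverting or controlling a program changes its cost by at most a constant factor.

**Lemma 5.2 (Searching a block).** Suppose that the following conditions hold.

- **Condition 1.** A predicate "marked" and a fixed-point vector $f$ are shallow functions of the address, its record, and some control registers of the walker.
- **Condition 2.** The digits $a_1,\dots,a_h$ and the ancillas are initially zero.
- **Condition 3.** $\delta\ge1/\mathrm{poly}(n)$.

Then a program of cost $\widetilde O(3^h)$ can XOR either of the following into a target register, restoring all other registers, with error at most $\delta$ in operator norm.

- **Part 1.** The bit indicating whether the current $h$-block has a marked address.
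- **Part 2.** The sum of $f$ over the first $L$ marked addresses of that block, or over all of them if there are fewer.

**Lemma 5.3 (Tours).** A *tour* visits all $h$-blocks in order and runs in each a program of cost $\widetilde O(3^h)$ that restores the address. Its total cost is $\widetilde O(n/3^h)$. In particular, a tour of $m$ blocks costs $\widetilde O(\sqrt{nm})$.

### 5.2 Accumulating Phases along a Tour

From now on the table holds the shuffled keys, with their values and offsets. The blocks of Definition 4.1 are then the $h$-blocks with $9^h=n/m$.

One tour computes $\sum_BX_B(0)$, which has error about $\sqrt m$. Putting $r$ in superposition reduces the error to about $\sqrt d$ at essentially the same cost.

**Lemma 5.4.** Suppose that $k>d$ and that Parts 1 and 2 of Lemma 4.2 hold. Given $s^*$ and $\theta^*$, a program of cost $\widetilde O(\sqrt{nm})$ outputs $\widehat\mu$ with $\|\widehat\mu-\mu\|_\infty\le4\pi\sqrt{d'}$, with probability at least $1-n^{-c-2}$.

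**Algorithm 1** (AttentionRow)

1. Find $s^*$ by binary search, using Part 1 of Lemma 5.2 with $h=H$.
2. If $m>n$, compute $\widehat S=\sum_jw_j\bar v_j$ by a tour with $h=0$, and go to line 7.
3. For each threshold $\theta$, compute $N(\theta)$ by a tour. Determine $\theta^*$.
4. Compute $S_{\rm heavy}$ by a tour.
5. If $k\le d$, compute $\widehat\mu=\sum_BX_B(0)$ by a tour. Otherwise obtain $\widehat\mu$ from Lemma 5.4.
6. Set $\widehat S=S_{\rm heavy}+\theta^*\widehat\mu$.
7. Return $s^*$ and $\widehat Y=(\widehat S_1,\dots,\widehat S_d)/\widehat S_{d'}$, rounded to a multiple of $\gamma$.

**Lemma 5.5.** Algorithm 1 has the following properties.

- **Part 1.** It is a walker program of cost $\widetilde O(\sqrt{nk})$ whose instruction sequence does not depend on the input.
- **Part 2.** With probability at least $1-3n^{-c-2}$, it returns the correct $s^*$ and $\|\widehat Y-Y\|_\infty\le\alpha_k\cdot\mathrm{tail}_k+9n\gamma$.

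## 6 Quantum Attention Computation in the Plane

### 6.1 Many Walkers on One Chip

To descend one level, we must divide the walkers of a square among its nine subsquares. The division has to balance both the number of walkers and the amount of data that they need.

**Lemma 6.1 (Balancing).** Suppose that $9t$ items are divided into at most $9\lambda$ classes. Then they can be split into nine groups of exactly $t$ items, each of which meets at most $\lambda+8$ classes.

*Proof.* Let $b_1\ge b_2\ge\cdots$ be the class sizes, extended by zeros. Give group $g\in\{0,\dots,8\}$ the whole of the classes $9p+g$, for $p=1,\dots,\lambda$. This assigns every class except the first eight. The size of group $g$ so far is
$$\sum_{p=1}^\lambda b_{9p+g}\le\sum_{p=1}^\lambda\frac{b_{9p-8}+\dots+b_{9p}}9=t,$$
where the first step uses the ordering of the sizes and the second counts all the items. Now use the items of the first eight classes to fill the groups, in order, up to size $t$. ∎

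**Theorem 6.2 (Simultaneous simulation).** Let $U_y$ be the unitary of a walker program of cost $T$ on the table $y$. There is a planar circuit, independent of $y$, with the following properties.

- **Part 1.** For every table $y$ and every joint state $|\Psi\rangle$ of $n$ walkers, it maps $|y\rangle|\Psi\rangle|0\rangle$ exactly to $|y\rangle\big(U_y^{\otimes n}|\Psi\rangle\big)|0\rangle$.
- **Part 2.** It has width $\widetilde O(nd)$ and depth $\widetilde O((T+\sqrt n)\sqrt d)$.

*Proof.* **Layout.** The chip is a $3^H\times3^H$ array of *cells*, each a square of $\widetilde O(d)$ sites. An *$h$-square* is an aligned $3^h\times3^h$ array of cells. Put $\lambda_h=8(H-h)+1$.

Each cell holds one walker. For each level $h$, it also has $\lambda_h$ record slots and $\widetilde O(d)$ scratch qubits. A slot holds a record, its address and a validity bit. The level-$h$ slots of an $h$-square form its *cache*, which has room for $\lambda_h$ complete $h$-blocks. The cache at level $H$ is the table itself. All other caches and all scratch qubits start at zero.

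Call a basis state *$h$-ready* if the cache of every $h$-square contains the $h$-block addressed by each walker in that square. Initially every basis state is $H$-ready.

**Descending one level.** For $h\ge1$, let $M_h$ run Algorithm 2 reversibly in every $h$-square, keeping all intermediate values in the level-$h$ scratch.

**Algorithm 2** (Descend)

1. Classify the walkers by the $(h-1)$-block that they address. The candidates are the at most $9\lambda_h$ sub-blocks of the cached blocks.
2. Compute the class sizes and each walker's rank within its class.
3. Apply Lemma 6.1, and give each group one of the nine $(h-1)$-squares. Compute a distinct destination cell for each walker.
4. Copy the sub-blocks needed by each group into the cache of its $(h-1)$-square.
5. Move the walkers to their destinations with a sorting network, recording the outcome of each comparison.

Each group needs at most $\lambda_h+8=\lambda_{h-1}$ sub-blocks, so the copies fit. Hence $M_h$ takes an $h$-ready state, with the registers it writes still zero, to an $(h-1)$-ready state.

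Algorithm 2 is a shallow circuit on $\widetilde O(9^hd)$ bits. There are only $O(\log n)$ classes, so lines 1 and 2 need $O(\log n)$ comparisons per walker and $O(\log n)$ prefix sums. In line 3, the split is computed from $O(\log n)$ integers and then broadcast. In line 4, each new slot selects one of the $9\lambda_h$ old slots that have the same position within a sub-block. Line 5 uses Batcher's network with controlled swaps. By Fact 3.1, $M_h$ has planar depth $\widetilde O(3^h\sqrt d)$.

**Commutation.** Let $E_H=I$ and $E_h=M_{h+1}M_{h+2}\cdots M_H$. Every decision made by $E_h$ depends only on the table and on the digits above position $h$ of the $n$ addresses. Let $z$ be the list of these digits, in the original order of the walkers. For a state $|\Psi_z\rangle$ in which $z$ has a definite value, and omitting the fixed table from the notation,
$$E_h\big(|\Psi_z\rangle|0\rangle\big)=\big(\sigma_z|\Psi_z\rangle\big)|g_z\rangle.$$
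Here $\sigma_z$ permutes the walker registers, and $g_z$ is a basis state of the caches and the scratch.

Let $G$ be a step of level $h$. Then $G^{\otimes n}$ preserves the value of $z$, and it commutes with every permutation of the walkers. By linearity, for every $|\Psi\rangle$,
$$G^{\otimes n}E_h\big(|\Psi\rangle|0\rangle\big)=E_h\big((G^{\otimes n}|\Psi\rangle)|0\rangle\big).\tag{2}$$

**Simulation.** Apply $E_0$. Between instructions, we keep the chip in the state $E_0(|\Psi\rangle|0\rangle)$, where $|\Psi\rangle$ is the current state of the walkers in the program.

For a step $G$ of level $h$, apply $M_1^{-1},\dots,M_h^{-1}$ in this order, then $G$ in every cell, then $M_h,\dots,M_1$. By Eq. (2), the invariant is preserved. The depth is $\sum_{g\le h}\widetilde O(3^g\sqrt d)=\widetilde O(3^h\sqrt d)$.

For a read, note that the state is a superposition of $0$-ready basis states. Each walker therefore finds its record in its own cell, in depth $\widetilde O(\sqrt d)$. No address changes, so the invariant is again preserved.

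Finally apply $E_0^{-1}$. This proves Part 1. Each instruction takes depth $\widetilde O(\sqrt d)$ times its cost, and $E_0^{\pm1}$ takes depth $\widetilde O(\sqrt{nd})$. This proves Part 2. ∎

### 6.2 Main Result

**Theorem 6.3 (Formal version of Theorem 1.4).** Let $k\in[n]$, let $c>0$ be a constant, and suppose that the following conditions hold.

- **Condition 1.** The input consists of records $x_1,\dots,x_n$ and $y_1,\dots,y_n$ of $\widetilde O(d)$ bits each.
- **Condition 2.** A fixed shallow circuit maps $(x_i,y_j)$ to a score $s_{ij}$ and a vector $v_{ij}\in[-1,1]^d$, using $O(\log n)$-bit fixed-point numbers.

Let $P_{ij}=e^{s_{ij}}/\sum_{j'}e^{s_{ij'}}$. Then there is an explicit planar circuit with the following properties.

- **Part 1.** It has width $\widetilde O(nd)$ and depth $\widetilde O(\sqrt{nkd})$.
- **Part 2.** With probability at least $1-n^{-c}$, for all $i$ it outputs $\max_js_{ij}$ and a vector $\widehat Y_i$ with
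$$\Big\|\widehat Y_i-\sum_jP_{ij}v_{ij}\Big\|_\infty\le\alpha_k\cdot\mathrm{tail}_k(i)+n^{-c}.$$
- **Part 3.** It evaluates the score $\widetilde O(n^{1.5}k^{0.5})$ times. With unrestricted wiring, it has depth $\widetilde O(\sqrt{nk})$ and size $\widetilde O(n^{1.5}k^{0.5}d)$.

*Proof.* Pad $n$ to a power of $9$. Dummy keys have value zero and a score at least $(c+3)\ln n$ below every possible true score. This changes each target and each tail by at most $n^{-c-2}$.

A random bit is made by preparing $|+\rangle$ and copying it to a qubit that is never used again. Attach to each $y_j$ a random offset and a random $O(\log n)$-bit tag, and sort by tags. The tags are distinct except with probability $n^{-c-1}$, and conditioned on this the order is uniform. This preparation is shallow, so it takes depth $\widetilde O(\sqrt{nd})$.

Place $x_i$ in the workspace of walker $i$, and apply Theorem 6.2 to Algorithm 1.

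**Proof of Part 1.** By Lemma 5.5, the program has cost $T=\widetilde O(\sqrt{nk})$.

**Proof of Part 2.** The simulation is exact, so Lemma 5.5 applies to each row. A union bound gives failure probability at most $4n^{-c-1}\le n^{-c}$. Padding and rounding contribute at most $2n^{-c-2}+9n\gamma\le n^{-c}$ to the error.

**Proof of Part 3.** The program has at most $T$ instructions, each with $O(1)$ score evaluations per walker. Without the routing of Fact 3.1, each instruction is simulated in depth $\widetilde O(1)$ on $\widetilde O(nd)$ qubits. ∎

Theorem 1.4 is the case $s_{ij}=\langle Q_i,K_j\rangle$ and $v_{ij}=V_j$.

**Remark 6.4.** Records may contain token positions. The theorem therefore covers positional biases and causal masks, where a masked pair receives a sufficiently negative score. With $k=1$, it also gives the exact maximum inner product or nearest-neighbor distance for all $n$ queries, in depth $\widetilde O(\sqrt{nd})$.

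## 7 Lower Bounds

### 7.1 Unconditional Bounds for Planar Circuits

**Lemma 7.1.** Suppose that a planar circuit, with its other inputs fixed, transfers arbitrary bits from distinct sites $p_1,\dots,p_b$ to distinct sites $q_1,\dots,q_b$, each correctly with probability at least $2/3$. Then its size is at least $\frac1{50}\sum_t\|p_t-q_t\|_1$.

*Proof.* Consider a line between two adjacent rows or columns of the grid. Suppose that it separates $b'$ of the pairs $(p_t,q_t)$ and that $g$ gates cross it. At least $b'/2$ of these pairs have their destinations on the same side. Choose the bits of those pairs uniformly, and fix the rest.

The receiving side starts in a fixed pure state. Consider its reduced state averaged over the random bits. A gate that does not cross the line preserves the entropy of this state. A crossing gate increases it by at most $2$, since adjoining or discarding a qubit changes entropy by at most $1$. Hence
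$$2g\ge\frac{b'}2\big(1-H_2(1/3)\big)\ge\frac{b'}{25},$$
where the first step follows from Holevo's bound and Fano's inequality, and the second from $H_2(1/3)<0.92$.

Each gate crosses at most one line, and pair $t$ is separated by exactly $\|p_t-q_t\|_1$ lines. Summing over the lines proves the lemma. ∎

**Theorem 7.2.** Let $d\ge2$, and let the word length be a sufficiently large multiple of $\log n$. Suppose that a planar circuit computes $\mathsf{Att}(Q,K,V)$ on every input with entrywise error $1/4$ and success probability $2/3$. Then the following hold, for any placement of the inputs and outputs and any number of ancillas.

- **Part 1.** Its depth is $\Omega(\sqrt{nd})$.
- **Part 2.** Its size is $\Omega(n^{3/2}d)$. If all sites lie on a line, its size is $\Omega(n^2d)$.
- **Part 3.** Suppose that the task is instead $\mathsf{Att}(Q,K,VW)$, where $W\in\mathbb R^{d\times d}$ is a further input, $\|VW\|_\infty\le1$ and $d\le n$. Then the minimum size is $\widetilde\Theta((nd)^{3/2})$.

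*Proof.* Put $\beta=\lceil\ln(8n)\rceil$. A key whose score exceeds all others by at least $\beta$ receives probability at least $8/9$.

**Proof of Part 1.** Fix $(j,l)$. Let the first query be $\beta$ times the $l$-th unit vector, and let $K$ vanish except for $K_{j,l}=\pm1$. Let the first column of $V$ be $1$ in row $j$ and $-1$ elsewhere. Output $(1,1)$ is at least $7/9$ for one sign of $K_{j,l}$ and at most $-7/9$ for the other.

The sign bit of this output therefore depends on all $nd$ sign bits of $K$. In depth $t$, it can depend on at most $2t^2+2t+1$ sites.

**Proof of Part 2.** Number the rows from $0$ and fix a shift $\tau$. With $i'=(i+\tau)\bmod n$, take
$$K_j=(j,j^2,0,\dots,0),\qquad Q_i=\beta(2i',-1,0,\dots,0).$$
Then $\langle Q_i,K_j\rangle=\beta\big((i')^2-(j-i')^2\big)$. For $V\in\{\pm1\}^{n\times d}$, the circuit thus transfers the sign bit of $V_{i',l}$ to the sign bit of output $(i,l)$.

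As $\tau$ varies, each source is paired with $n$ distinct destinations. Their mean distance from it is $\Omega(\sqrt n)$ in the plane and $\Omega(n)$ on a line. Apply Lemma 7.1 to a shift whose total distance is at least the average.

**Proof of Part 3.** Let $W$ also range over the $d$ cyclic shift matrices. Each source now has $nd$ distinct destinations, at mean distance $\Omega(\sqrt{nd})$. This gives the lower bound.

For the upper bound, arrange $V$ in $d\times d$ tiles and copy $W$ to each tile. This is shallow. Cannon's algorithm [Can69] then multiplies within each tile by $d$ rounds of cyclic shifts and reversible multiply-adds, which are local in the usual folded layout. It takes depth $\widetilde O(d)\le\widetilde O(\sqrt{nd})$. Now apply Corollary 1.5. ∎

### 7.2 The Dependence on the Accuracy

In the *score-oracle model*, $V$ is known, and an arbitrary matrix $(s_{ij})$ is accessed by quantum queries to its entries. We write $\mathrm Q(F)$ for bounded-error quantum query complexity and use two known results. Both allow partial functions.

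**Theorem 7.3 ([Amb02]).** Let $\mathcal R\subseteq F^{-1}(0)\times F^{-1}(1)$ be a relation in which every input has at least $b$ partners. Let $\ell_{x,p}$ be the number of partners of $x$ that differ from it at position $p$. Suppose that $\ell_{x,p}\ell_{y,p}\le\ell$ whenever $(x,y)\in\mathcal R$ and $x_p\ne y_p$. Then $\mathrm Q(F)=\Omega(b/\sqrt\ell)$.

**Theorem 7.4 ([LR13]).** Computing $F$ on $b$ independent inputs, with all answers correct with probability at least $(3/4)^{b/2}$, requires $\Omega(b\,\mathrm Q(F))$ queries.

**Theorem 7.5.** For $\epsilon\le1/20$, computing $PV$ with entrywise error $\epsilon$ and success probability $2/3$ requires $\Omega(n^{3/2}k_\epsilon^{1/2})$ queries in the score-oracle model.

*Proof.* Let $g$ be the largest power of two not exceeding $\min\{d,n/2,(20\epsilon)^{-2}\}$, and put
$$t=\Big\lfloor\min\Big\{\frac1{20\epsilon\sqrt g},\frac n{2g}\Big\}\Big\rfloor\ge1,\qquad\ell=\Big\lfloor\frac n{2gt}\Big\rfloor\ge1.$$
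Since $\sqrt n/\epsilon\ge\min\{n,\epsilon^{-2}\}$, we have $gt=\Omega(k_\epsilon)$.

**The instance.** Form $g$ groups, each with $t$ segments of $2\ell$ keys. Let $\chi_1,\dots,\chi_g$ be the rows of a $g\times g$ Hadamard matrix, padded with zeros to length $d$. In a segment of group $p$, the left $\ell$ keys have value $\chi_p$ and the right $\ell$ keys have value $-\chi_p$. Leftover keys have value zero.

In each row, exactly one key per segment is *marked* and has score $0$. All other keys have score $-\lceil\ln(40n^2)\rceil$. The marks are chosen separately for each row.

For one row and one group, let $F$ be the parity of the number of marks in left halves. Relate two inputs if one arises from the other by moving one mark to the opposite half of its segment. Each input has $t\ell$ partners, and at a differing position the two counts in Theorem 7.3 are $\ell$ and $1$. Thus $\mathrm Q(F)=\Omega(t\sqrt\ell)$.

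**Decoding.** Fix a row, and let $z_p$ be the number of left marks minus the number of right marks in group $p$. The unmarked keys change the output by at most $1/(20n)$. Both this quantity and $\epsilon$ are at most $1/(20t\sqrt g)$. A successful output $\widehat Y$ therefore satisfies
$$\Big\|\widehat Y-\frac1{gt}\sum_pz_p\chi_p\Big\|_\infty\le\frac1{10t\sqrt g}.$$

Put $\widehat z_p=t\langle\chi_p,\widehat Y\rangle$. Orthogonality gives $\|\widehat z-z\|_2\le\sqrt g/10$, so at most $g/100$ coordinates have error $1$ or more. Since $z_p\equiv t\pmod2$, rounding to the nearest integer of that parity recovers every other $z_p$, and hence its value of $F$.

With probability $2/3$, we have thus computed at least $99\%$ of $ng$ independent copies of $F$. Flip a uniformly random set of at most $ng/100$ answers. All answers are then correct with probability at least
$$\tfrac23\,2^{-H_2(0.01)ng}\ge(3/4)^{ng/2},$$
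where we use $H_2(0.01)<0.081$ and $ng\ge5$. By Theorem 7.4, the number of queries is $\Omega(ngt\sqrt\ell)=\Omega(n\sqrt{ngt})$. ∎

### 7.3 Classical Fine-grained Lower Bound

Classical hardness at constant error is known (see [HAP+26]). We include a short proof to show that it applies to exactly the problem solved here.

**Lemma 7.6.** Under SETH, computing attention with entrywise error $1/4$ for $d=\Theta(\log^2n)$ takes classical time $n^{2-o(1)}$.

*Proof.* SETH implies that finding an orthogonal pair among vectors $a_i,b_j\in\{0,1\}^{d-1}$, with $i,j<n$, takes time $n^{2-o(1)}$ [Wil05]. With $\beta=\lceil\ln(8n)\rceil$, set $Q_i=\beta(-2a_i,1)$ and $K_j=(b_j,1)$, and give these keys value $1$. Add one zero key with value $-1$, and one arbitrary query.

Orthogonal pairs have score $\beta$, and other pairs $(a_i,b_j)$ have score at most $-\beta$. Output $i$ is at least $3/4$ if $a_i$ has an orthogonal partner, and at most $-3/4$ otherwise. ∎

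## 8 Conclusion

The quantum speedup for attention needs neither sparse inputs, nor QRAM, nor long-range gates. For constant error and $d=\Theta(\log^2n)$, a planar chip with $\widetilde O(n)$ qubits finishes in time $\widetilde O(\sqrt n)$, and this is optimal. Under SETH, $\widetilde O(n)$ classical processors need time $n^{1-o(1)}$, even with free communication. The advantage therefore survives the opportunity-cost comparison of [JR23], in which the control hardware is reused as a classical parallel computer.

The results concern noiseless logical circuits and carry large polylogarithmic factors. They accelerate the processing of a whole sequence, and give no saving in gates for a single decoding query. Two questions remain open. Without the value projection, our size bounds differ by a factor of $\sqrt d$. Also, optimality in $\epsilon$ is proved only for black-box scores, so an algorithm that exploits inner products might do better.

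# Appendix

**Roadmap.** Appendix A proves the sampling and perturbation lemmas. Appendix B constructs the walker programs.

## A Omitted Proofs in Section 4

*Proof of Lemma 4.2.* Call a threshold $\theta$ *safe* if $\Lambda(\theta)\le8m$. This property does not depend on the randomness.

Fix a safe $\theta$ and a value $r$, and let $I_j$ indicate that key $j$ is $(\theta,r)$-active. The $I_j$ are independent, with means $\rho_j(\theta)$. For fixed coefficients $t_j\in[-1,1]$,
$$\Pr\Big[\Big|\sum_jt_j(I_j-\rho_j(\theta))\Big|>\sqrt{mL}\Big]\le2\exp\Big(-\frac{mL}{16m+\sqrt{mL}}\Big)\le2e^{-L/17},\tag{3}$$
where the first step is Bernstein's inequality with variance at most $8m$, and the second uses $L\le m$. We apply Eq. (3) with $t_j=1$, and with $t_j=\mathbf 1[w_j<\theta]\,(\bar v_j)_l$ for each $l\in[d']$.

If the first of these deviations does not occur, at most $9m$ keys are active. The order is independent of the offsets, and any $L$ given keys all land in a given block with probability at most $m^{-L}$. That block therefore receives more than $L$ active keys with probability at most
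$$\binom{9m}Lm^{-L}\le(9e/L)^L.$$

The number of choices of $\theta$, $r$, $l$ and the block is bounded by a polynomial in $n$ that does not depend on $C$. For large $C$, none of the bad events occurs, except with probability $n^{-c-2}$. Assume this from now on. In particular, $|N(\theta)-\Lambda(\theta)|\le m$ for every safe $\theta$.

**Proof of Parts 1, 2 and 4.** Since $\|\mu\|_\infty\le\Lambda(\theta^*)$, all three parts follow once we show that $\theta^*$ is safe. The threshold $\theta_{\max}$ is safe because $\Lambda(\theta_{\max})\le1$. If $\theta>\theta^*$ is safe, then
$$\Lambda(\theta/2)\le2\Lambda(\theta)\le2(N(\theta)+m)\le8m,$$
where the first step follows from the definition of $\rho_j$, the second from the safety of $\theta$, and the third from $N(\theta)<3m$. Downward induction shows that $\theta^*$ is safe.

**Proof of Part 3.** If $\theta^*=\gamma$, the claim follows from $m\le n$. Otherwise
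$$2m\le\Lambda(\theta^*)\le k+\frac{Z\cdot\mathrm{tail}_k+n\gamma}{\theta^*},$$
where the first step follows from $N(\theta^*)\ge3m$. The second bounds $\rho_j$ by $1$ for the $k$ largest weights and by $(e_j+\gamma)/\theta^*$ for the others. Since $k\le m$, the claim follows. ∎

*Proof of Lemma 4.3.* Let $S=\sum_je_j\bar v_j$, so that $S_{d'}=Z$ and $Y_l=S_l/Z$. Put $\eta=\alpha_k\mathrm{tail}_k/4+2n\gamma\le1/2$. Rounding the weights changes $S$ by at most $n\gamma$, and $Z\ge1$, so $\|\widehat S-S\|_\infty\le\eta Z$. Then
$$|\widehat Y_l-Y_l|\le\frac{|\widehat S_l-S_l|+|Y_l|\,|Z-\widehat S_{d'}|}{\widehat S_{d'}}\le\frac{2\eta}{1-\eta}\le4\eta,$$
where the first step is the triangle inequality, the second uses $|Y_l|\le1$, and the third uses $\eta\le1/2$. ∎

## B Omitted Proofs in Section 5

Each program below makes polynomially many calls to approximate subroutines, and each call can be given any inverse-polynomial error at polylogarithmic cost. Errors in operator norm add. We therefore analyze each program with exact subroutines, and choose their accuracy so that the output distribution changes by a sufficiently small inverse polynomial.

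*Proof of Lemma 5.2.*

**Proof of Part 1.** Fix a basis value of the control registers and of the digits above $h$. Fix also a parameter $\nu\in(0,1]$.

Let $U_0$ read the record, rotate a flag qubit to amplitude $\sqrt\nu$ if the address is marked, and undo the read. For $g\ge1$, let $F_g$ prepare the uniform superposition on digit $g$, and define
$$U_g'=U_{g-1}F_g,\qquad U_g=U_g'\,\mathsf{Ref}_g\,(U_g')^{-1}\,\mathsf{Flip}\,U_g'.$$
Here $\mathsf{Ref}_g$ negates the state in which the flag and the digits $1,\dots,g$ are zero. The costs satisfy $T_g=3T_{g-1}+O(3^g)$, so $T_h=O((h+1)3^h)$.

For a $g$-block $B$, let $t_B$ be its number of marked addresses, and let $p_B$ be the probability that $U_g$ raises the flag there. For $g=0$ we have $p_B=\nu t_B$. For $g\ge1$, Theorem 3.2 gives
$$p_B=\Big(1-\frac{4q_B}3\Big)^2\sum_{B'}p_{B'},\qquad q_B=\frac19\sum_{B'}p_{B'},\tag{4}$$
where $B'$ ranges over the nine sub-blocks of $B$. The squared factor is at most $1$, so $p_B\le\nu t_B$ by induction. In particular, a block with no marked address never raises the flag.

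Suppose that the current $h$-block $B$ has $t\ge1$ marked addresses, and that $\frac1{2(h+1)}<\nu t\le\frac1{h+1}$. Then $q_{B''}\le\frac1{9(h+1)}$ for every block $B''\subseteq B$, and
$$p_B\ge\nu t\Big(1-\frac4{27(h+1)}\Big)^{2h}\ge\nu t\Big(1-\frac8{27}\Big)\ge\frac1{4(h+1)},$$
where the first step iterates Eq. (4), the second is Bernoulli's inequality, and the third uses the lower bound on $\nu t$.

One of the values $\nu=2^{-s}/(h+1)$, for $0\le s\le\lceil\log_2n\rceil$, satisfies this condition. Run $U_h$ a total of $O((h+1)\log(2/\delta))$ times for each value. After each run, swap the flag and the low digits into fresh workspace. The OR of the flags is wrong with probability at most $\delta^2/4$.

Copy the OR to the target and reverse the computation. The resulting state is within $\delta$ of the ideal one. The program preserves the control registers and the high digits, so the same bound holds for their superpositions. Its cost is $\widetilde O(3^h)$.

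**Proof of Part 2.** Apply Part 1 to the predicate "marked, and within a given interval of addresses". Binary search then finds the least marked address beyond the previous one, or shows that none exists. Thus $O(L\log n)$ calls find the first $L$ marked addresses.

For each address found, move there by a step of level $h$, read the record, add $f$ to an accumulator, undo the read and move back. Copy the accumulator to the target and reverse the computation. The cost is $\widetilde O(3^h)$ and the workspace is $\widetilde O(d)$. ∎

*Proof of Lemma 5.3.* Visit the blocks in lexicographic order and return to address zero. For $g>h$, at most $9^{H-g+1}$ moves change digit $g$. The moves therefore cost at most
$$\sum_{g>h}9^{H-g+1}3^g=O(n/3^h).$$
The programs inside the blocks cost $9^{H-h}\cdot\widetilde O(3^h)=\widetilde O(n/3^h)$. If $m=9^{H-h}$, then $n/3^h=\sqrt{nm}$. ∎

*Proof of Lemma 5.4.* Let $J$ be the power of two with $4m/\sqrt{d'}\le J<8m/\sqrt{d'}$. Since $m\ge k\ge d'$, we have $J\ge4$. Prepare the uniform superposition over
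$$u\in\Big\{-\frac{J-1}2,\ -\frac{J-1}2+1,\ \dots,\ \frac{J-1}2\Big\}^{d'}.$$
This register has $\widetilde O(d)$ qubits. Let $\mathrm{clip}$ be the projection onto $[-1,1]$, and define
$$t_{B,r}(u)=\frac{\langle u,X_B(r)\rangle}{8mL^2},\qquad p_B(u)=\mathbb E_r\Big[\frac{1+\mathrm{clip}(t_{B,r}(u))}2\Big].$$

**One block.** In block $B$, the following program raises a flag with probability $p_B(u)$. Prepare a uniform superposition over $r$, and compute $X_B(r)$ by Lemma 5.2. Rotate the flag so that it equals $1$ with probability $(1+\mathrm{clip}(t_{B,r}(u)))/2$, and uncompute $X_B(r)$. Part 1 of Lemma 4.2 ensures that the cap of $L$ addresses omits nothing.

Theorem 3.3 converts this program into the phase $e^{\mathbf ip_B(u)}$. Apply that phase $2L^2$ times. The cost per block is $\widetilde O(3^h)$, so doing this in every block is a tour, of cost $\widetilde O(\sqrt{nm})$.

**Clipping is rare.** We have $\|X_B(r)\|_\infty\le L$. For uniform $u$ and fixed $B$ and $r$,
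$$\Pr_u\big[|t_{B,r}(u)|>1\big]\le2\exp\Big(-\frac{2(8mL^2)^2}{d'J^2L^2}\Big)\le2e^{-2L^2},$$
where the first step is Hoeffding's inequality and the second uses $d'J^2<64m^2$.

Hence no clipping occurs, for any $B$ or $r$, outside a fraction $2mRe^{-2L^2}=o(1)$ of the values $u$. For every other $u$, Eq. (1) shows that the phase collected on the tour is
$$\sum_B2L^2p_B(u)=mL^2+\frac{\langle u,\mu\rangle}{8m}.$$
Up to a global phase, the register is therefore within $o(1)$ of the product state
$$\bigotimes_{l=1}^{d'}\frac1{\sqrt J}\sum_{u_l}e^{\mathbf iu_l\mu_l/(8m)}|u_l\rangle.$$

**Reading the phases.** Apply Theorem 3.4 to each coordinate, and take the representative in $(-\pi,\pi]$. Part 2 of Lemma 4.2 gives $|\mu_l/(8m)|\le1$, and $1+2\pi/J<\pi$, so a successful estimate does not wrap around. Each $\mu_l$ is thus estimated to within
$$8m\cdot\frac{2\pi}J\le4\pi\sqrt{d'}$$
with probability at least $8/\pi^2-o(1)\ge2/3$.

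Repeat $O(\log n)$ times with fresh registers, deferring the measurements, and take coordinatewise medians. A Chernoff bound and a union bound over the $d'$ coordinates finish the proof. ∎

*Proof of Lemma 5.5.*

**Proof of Part 1.** Line 1 costs $\widetilde O(\sqrt n)$. If $m>n$, then $k=\widetilde\Omega(n)$, and line 2 costs $\widetilde O(n)=\widetilde O(\sqrt{nk})$. Otherwise the algorithm makes $O(\log n)$ tours, each of cost $\widetilde O(\sqrt{nm})=\widetilde O(\sqrt{nk})$.

In a summing tour, the contribution of a block is computed by Lemma 5.2, added to an accumulator and uncomputed. Thus $\widetilde O(d)$ workspace suffices. The branches in lines 2 and 5 depend only on $n$, $k$ and $d$. The quantities $s^*$ and $\theta^*$ are held in registers and used as controls, so the instruction sequence is fixed.

**Proof of Part 2.** If $m>n$, Lemma 4.3 applies directly. Otherwise, assume the conclusions of Lemma 4.2. Heavy keys are active for every $r$, so each block has at most $L$ of them, and line 4 is exact.

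We claim that $\|\widehat\mu-\mu\|_\infty\le\alpha_km/4$. If $k\le d$, then
$$\|\widehat\mu-\mu\|_\infty\le\sqrt{mL}\le\frac m{\sqrt{kL}}\le\frac{\alpha_km}4,$$
where the first step is Part 4 of Lemma 4.2, the second uses $m\ge kL^2$, and the third uses $L\ge16$. If $k>d$, then
$$\|\widehat\mu-\mu\|_\infty\le4\pi\sqrt{2d}\le\frac{\sqrt d\,L^2}4\le\frac{\alpha_km}4,$$
where the first step is Lemma 5.4, the second uses $L\ge16$, and the third uses $m\ge kL^2$.

By Eq. (1) and Part 3 of Lemma 4.2,
$$\Big\|\widehat S-\sum_jw_j\bar v_j\Big\|_\infty=\theta^*\|\widehat\mu-\mu\|_\infty\le\frac{\alpha_k}4(Z\cdot\mathrm{tail}_k+n\gamma).$$
Lemma 4.3 now gives the error bound, and the final rounding adds at most $\gamma$. Lemma 4.2, Lemma 5.4 and the approximate subroutines each contribute at most $n^{-c-2}$ to the failure probability. ∎
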